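# Safe Screening Stabilizes Lock-Free Proximal Updates under Any Bounded Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening is normally used to make the iterations of a convergent solver cheaper. We show that it can also be the reason a solver converges. The lock-free proximal update of ProxASAGA and of distributed dynamic safe screening (DDSS) is guaranteed to converge linearly when the delay $\tau$ and the largest feature frequency $\Delta$ satisfy $\tau\le 1/(10\sqrt\Delta)$. On dense data, a delay of one can already defeat every constant step size. We prove that, for $\ell_1$-regularized linear models, screening restores linear convergence for every $\tau$ and $\Delta$. With a residual-based test, the step size is explicit, does not depend on how close any feature is to being active, and requires no strict complementarity. We also determine the price of the delay. Once the inactive features are removed, a step size of order $1/(L(1+\tau\Delta)^2)$ suffices for $L$-smooth losses, and the square is necessary whichever safe rule is used.

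**Table 1.** Guarantees for asynchronous methods that add an unrelaxed stale increment to the model. Here $\kappa$ is the condition number, and step sizes are given up to constants.

| Reference | Penalty | Delay | Step size | Result |
|---|---|---|---|---|
| Leblond et al. [2018] | none | $\tau<n/10$ | $1/(L(1+\tau\sqrt\Delta))$ | linear rate |
| Li et al. [2016] | Lipschitz | any | vanishing | sublinear rate |
| Pedregosa et al. [2017] | block separable | $\tau\le 1/(10\sqrt\Delta)$ | $1/L$ | linear rate |
| Bao et al. [2022] | block norm | $\tau\le 1/(10\sqrt\Delta)$ | $1/(\kappa L)$ | linear rate |
| Theorem 2, from any start | $\ell_1$ | any | $1/(\kappa L(1+\tau\Delta)^2)$ | linear rate |
| Theorem 1, screening complete | $\ell_1$ | any | $1/(L(1+\tau\Delta)^2)$ | linear rate |
| Theorem 3, any safe rule | $\ell_1$ | $\tau\Delta\ge200$ | $\ge 40/(L(\tau\Delta)^2)$ | can stall |

## 1 INTRODUCTION

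The Lasso, the elastic net and sparse logistic regression all learn a sparse model from samples $a_1,\dots,a_n\in\mathbb R^p$ by solving
$$\min_{x\in\mathbb R^p}\ F(x)+\lambda\|x\|_1,\qquad F(x)=\frac1n\sum_{i=1}^n f_i(a_i^\top x)+\frac\gamma2\|x\|^2, \tag{1}$$
with convex losses $f_i$, $\lambda>0$ and $\gamma\ge0$.

When $n$ is large, lock-free methods share the samples among workers. In ProxASAGA [Pedregosa et al., 2017], a worker reads a possibly stale model, takes a proximal step from it, and adds the resulting difference to the shared model. The linear rate of this method assumes $\tau\le1/(10\sqrt\Delta)$, and its authors ask whether sparsity is needed. The assumption allows no delay at all once a single feature occurs in more than 1% of the samples. Reported values are $\Delta=0.15$ for KDD 2010 [Pedregosa et al., 2017] and $\Delta=0.96$ for Avazu-site [Zhou et al., 2021].

When $p$ is large, safe screening discards features that are certified to vanish at the solution [El Ghaoui et al., 2012; Fercoq et al., 2015]. The DDSS method of Bao et al. [2022] combines screening with the update above. Their analysis keeps the same delay assumption. It proves convergence first and then deduces that screening succeeds.

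We ask whether the dependence also runs the other way: *can screening make the method converge when it otherwise would not?* It can. The error caused by stale proximal steps is governed by the inactive features that remain, and a dynamic test makes this error shrink with the distance to the solution.

**Contributions.** **First**, we prove that, for any delay, an epoch contracts the error up to a floor determined by the unscreened inactive features (Theorem 1). **Second**, we show that dynamic screening removes this floor, which gives linear convergence without a sparsity assumption (Theorem 2). **Third**, we prove that the quadratic dependence of our step size on the delay is necessary (Theorem 3). Finally, we show that screening also stabilizes the group Lasso under strict complementarity, and that there this hypothesis cannot be dropped (Theorem 4).

### 1.1 Related Works

**Asynchronous Proximal Methods.** Li et al. [2016] introduced the additive, or decoupled, proximal update and proved sublinear rates. Huo et al. [2016] add variance reduction and state a linear rate without screening. Example 1 shows that, for the algorithm studied here, such a rate cannot hold for all bounded delays. Large delays can also be handled by changing the update, either by relaxing it [Peng et al., 2016] or by applying the proximal map to the current model at a server [Meng et al., 2017; Feyzmahdavian and Johansson, 2023]. Our upper and lower bounds concern the update as ProxASAGA and DDSS use it.

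**Delay and Sparsity.** We work with the perturbed iterates of Mania et al. [2017] and Leblond et al. [2018]. Stich et al. [2021] showed that $\tau\Delta$ is the relevant parameter for smooth SGD, and Feyzmahdavian and Johansson [2023] proved an analogue for relaxed coordinate updates. Our treatment of rare features follows their idea. The new part of the analysis concerns frequent features.

**Safe Screening.** Ndiaye et al. [2017, 2020] obtain identification results from the convergence of the underlying solver. In our setting that solver need not converge, so its progress and the progress of the test must be established together.

## 2 PROPOSED METHOD

### 2.1 Lock-Free Updates with Screening

Let $\Psi_i$ be the support of $a_i$. Let $\Delta_j>0$ be the fraction of samples with $j\in\Psi_i$, and put $d_j=1/\Delta_j$ and $\Delta=\max_j\Delta_j$. The diagonal matrix $D_i$ has entry $d_j$ for $j\in\Psi_i$ and zero elsewhere. Then $F$ is the average of the functions $F_i(x)=f_i(a_i^\top x)+\frac\gamma2x^\top D_ix$.

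> **Algorithm 1.** Input: $x_0$, step size $\eta$, epoch length $K$. Set $\mathcal B_0=\{1,\dots,p\}$. For $s=0,\dots,S-1$:
>
> 1. Compute $\nabla F(x_s)$ on $\mathcal B_s$. Apply a screening test at $x_s$ to obtain $\mathcal B_{s+1}\subseteq\mathcal B_s$.
> 2. Let the shared model $x^0$ be $x_s$ with the entries outside $\mathcal B_{s+1}$ set to zero.
> 3. For $t=0,\dots,K-1$, asynchronously, read $\hat x^t$, draw $i=i_t$ uniformly, and form
> $$v^t=\nabla F_i(\hat x^t)-\nabla F_i(x_s)+D_i\nabla F(x_s).$$
> For each $j\in\Psi_i\cap\mathcal B_{s+1}$, add atomically to entry $j$ the increment
> $$\delta^t_j=\operatorname{prox}_{\eta\lambda d_j|\cdot|}(\hat x^t_j-\eta v^t_j)-\hat x^t_j. \tag{2}$$
> The other entries of $\delta^t$ are zero.
> 4. Choose $x_{s+1}$ among $\hat x^0,\dots,\hat x^{K-1}$, uniformly and independently of the run.

This is DDSS with two conventions. The snapshot is a random read instead of the last iterate, as in Leblond et al. [2018] and Zhou et al. [2021]. The estimator $v^t$ uses the snapshot before zeroing, so the gradient from step 1 is reused.

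**Example 1 (no screening).** Take $n=p=1$ and $F(x)=x^2/2$, so that the solution is $0$. Let two workers read the same value $x$ before either one writes. If $|1-\eta|\,|x|\le\eta\lambda$, both proximal outputs are $0$ and both workers add $-x$. The model then alternates between $x$ and $-x$ forever. This happens for every $\eta>0$.

### 2.2 Screening Tests

The analysis covers the duality gap test used by DDSS. It gives a stronger result for the following test, which needs no further pass over the data. Using the constants of Section 3.1, put
$$g_j(x)=\frac1n\sum_i a_{ij}f_i'(a_i^\top x),\qquad L_j=\frac1n\sum_i\ell_ia_{ij}^2,\qquad \bar\eta=(\mu\Delta L)^{-1/2}.$$

**Residual Test.** With all vectors restricted to $\mathcal B_s$, compute
$$\rho_s=4\Delta L\,\big\|x_s-\operatorname{prox}_{\bar\eta\lambda\|\cdot\|_1}(x_s-\bar\eta\nabla F(x_s))\big\|^2,$$
and discard feature $j$ if
$$|g_j(x_s)|+\sqrt{L_j\rho_s}<\lambda. \tag{3}$$
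This is a standard sphere test whose radius comes from a residual error bound in the manner of Pang [1987].

## 3 THEORETICAL ANALYSIS

This section states the results. Their proofs are in the appendix.

### 3.1 Assumptions, Definitions, and Properties

**Assumption 1 (Strong Convexity).** $F$ is $\mu$-strongly convex.

**Assumption 2 (Smoothness).** Each $f_i$ is convex with $\ell_i$-Lipschitz derivative, and $\ell_i\|a_i\|^2+\gamma\|D_i\|\le L$. We write $\kappa=L/\mu$.

**Assumption 3 (Bounded Overlap).** Within an epoch, define $x^{t+1}=x^t+\delta^t$. For an integer $\tau\ge1$ and diagonal $0/1$ matrices $G^t_u$,
$$\hat x^t=x^t-\sum_{u=\max(t-\tau,0)}^{t-1}G^t_u\delta^u .$$
Given the history up to and including the read $\hat x^t$, the index $i_t$ is uniform. We write $\mathbb E_t$ for expectation given this history.

**Remark 1.** Assumption 3 is the "after read" model used by Pedregosa et al. [2017] and Bao et al. [2022]. Reads may be inconsistent, and delays may depend on the past. Stale reads from a server are a special case.

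**Definition 1 (Error and Margins).** Let $x^*$ solve (1). The *error* of $x$ is
$$V(x)=\langle\nabla F(x)-\nabla F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2.$$
The *margin* of feature $j$ is $m_j=\lambda-|\nabla_jF(x^*)|\ge0$. The equicorrelation set $\mathcal B^*=\{j:m_j=0\}$ contains the support of $x^*$. *Strict complementarity* means that the two sets are equal.

**Definition 2 (Frequent Features).** Put $\omega=\lceil\tau\Delta\rceil$. The features in $\mathcal H=\{j:\omega\tau\Delta_j\ge1/64\}$ are *frequent*, and the others are *rare*. Let $L_{\mathcal H}=\sum_{j\in\mathcal H}L_j$. Assumption 2 gives $L_{\mathcal H}\le L$.

**Definition 3 (Tests).** A test is *safe* if it never discards a member of $\mathcal B^*$. It is *consistent* if there is $\varepsilon_0>0$ such that $V(x_s)\le\varepsilon_0$ implies $\mathcal B_{s+1}=\mathcal B^*$.

For losses that are bounded below, the gap test has both properties: its sphere contains the dual solution, and its radius tends to zero as $x_s\to x^*$ [Ndiaye et al., 2017]. Lemma 2 proves both properties for the residual test.

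### 3.2 Theoretical Results

Assumptions 1–3 are in force throughout.

**Theorem 1 (Error Floor).** *There is an absolute constant $C$ with the following property. Let the test be safe, and let*
$$\eta\le\frac1{CL\omega^2},\qquad K\ge\frac C{\eta\mu}. \tag{4}$$
*Then there is a function $\Phi$, depending only on the problem, $\eta$ and $\tau$, such that $V\le\Phi\le C\omega^2V$ and, conditionally on the run up to step 2 of epoch $s$,*
$$\mathbb E\,\Phi(x_{s+1})\le\frac14\Phi(x_s)+C\eta\,\omega\tau\sum_{j\in\mathcal B_{s+1}\cap\mathcal H}m_j^2. \tag{5}$$

**Remark 2.** The features that contribute most to the floor have the largest margins, so they are the easiest to screen. Members of $\mathcal B^*$ contribute nothing, even when they vanish at $x^*$.

**Theorem 2 (Convergence and Screening Ability).** *Assume (4) and one of the following conditions, where $1/0=\infty$.*

*(a) The residual test is used, and $\eta\le1/(256\,C\kappa L_{\mathcal H}\omega^2)$.*

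*(b) A safe and consistent test is used, and $\eta\le\varepsilon_0/(4C\omega\tau\sum_{j\in\mathcal H}m_j^2)$.*

*Then*
$$\mu\,\mathbb E\|x_S-x^*\|^2\le\mathbb E\,V(x_S)\le C\omega^2\,2^{-S}\,V(x_0),$$
*and almost surely $\mathcal B_s=\mathcal B^*$ for all large $s$.*

**Remark 3.** In case (a), reducing the error by a factor $\epsilon$ takes
$$O\Big(\big(n+\kappa\omega^2(1+\kappa L_{\mathcal H}/L)\big)\log(\omega/\epsilon)\Big)$$
sample gradients. This bound does not involve $p$, $\lambda$ or the margins. If $\tau\Delta<1/64$, which covers the whole range $\tau\le1/(10\sqrt\Delta)$, then $\mathcal H$ is empty and we recover the sequential bound $O((n+\kappa)\log(1/\epsilon))$. On fully dense data, an epoch costs $O(n)$ gradients for all $\tau\le\sqrt n/\kappa$.

**Remark 4.** Once no frequent feature with positive margin remains, (5) is a contraction under (4) alone. Epochs then need only $O(n+\kappa\omega^2)$ gradients. Under strict complementarity this stage can be detected, because $|(x_s)_j|>\sqrt{\rho_s/\mu}$ certifies $x_j^*\ne0$.

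**Theorem 3 (Necessity of the Square).** *Let $1/\Delta$ be an integer, $\tau\Delta\ge200$ and $\eta\ge40/(L(\tau\Delta)^2)$. There are an elastic net instance whose solution has no zero entry, a point $x_0\ne x^*$, and a schedule, satisfying Assumptions 1–3, such that for every safe test and all $K$ and $S$,*
$$\|x_s-x^*\|\ge\tfrac12\|x_0-x^*\|\qquad\text{for all } s\le S$$
*with probability at least $1-SKe^{-\tau\Delta/8}$. If $\Delta=1$, this holds surely.*

**Remark 5.** The step size in (4) therefore has the optimal order. Exceeding it by a constant factor can cost exponentially many iterations, and on dense data it can prevent convergence. At the threshold the instance has $\kappa\le10/\Delta$, so the power of $\tau$ in Theorem 2(a) is also optimal. Smooth dense problems allow the larger step $1/(L\tau)$ (Table 1).

Informally, the delay acts twice. A coordinate moving toward zero overshoots by about $\tau\Delta$ steps. Then about $\tau\Delta$ workers each correct the whole overshoot.

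For the last result, replace $\|x\|_1$ by a sum of Euclidean norms over disjoint blocks. The index $j$ now ranges over blocks, $\Psi_i$ is the set of blocks that meet the support of $a_i$, and $m_j=\lambda-\|\nabla_jF(x^*)\|$.

**Theorem 4 (Group Lasso).** *Let the test be safe and consistent.*

*(a) Under strict complementarity, for every instance and every $\tau$ there is $\eta_0>0$ such that $\mathbb E\,V(x_S)\le2^{-S}V(x_0)$ whenever $\eta\le\eta_0$ and $K\ge4/(\eta\mu)$.*

*(b) There are an instance without strict complementarity and a point $x_0$ such that, for every $\eta>0$ and every $K$, some schedule with $\tau=2$ prevents $x_s$ from converging to $x^*$.*

## 4 CONCLUSION

For $\ell_1$ regularization, dynamic screening makes the lock-free proximal update converge linearly under every bounded delay, and the admissible step size decays as the square of $1+\tau\Delta$. These are worst-case results: the schedule in Theorem 3 is adversarial, and we have not optimized constants or run experiments. We also leave open how much of the factor $\kappa$ in Theorem 2(a) is necessary while screening is still in progress.

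## A Appendix

We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Absolute values of vectors and inequalities between vectors are entrywise. The symbol $\lesssim$ hides absolute constants only.

### A.1 Basic Lemmas

**Lemma 1.** *The matrix $Q=\frac1n\sum_i(\ell_i|a_i||a_i|^\top+\gamma D_i)$ satisfies $\|Q\|\le\Delta L$ and*
$$\frac1n\sum_i|\nabla F_i(x)-\nabla F_i(y)|\le Q|x-y|. \tag{6}$$
*Moreover, $\mu\le\Delta L$, $\ |g_j(x)-g_j(x^*)|^2\le L_jV(x)$, and*
$$\|\nabla F(x)-\nabla F(x^*)\|^2\le\Delta L\,V(x),\qquad \frac1n\sum_i\|\nabla F_i(x)-\nabla F_i(x^*)\|^2\le L\,V(x).$$

*Proof.* The $i$-th summand of $Q$ is positive semidefinite and at most $L$ times the coordinate projection onto $\Psi_i$. Averaging gives $Q\preceq\Delta LI$. Inequality (6) follows from the Lipschitz continuity of each $f_i'$. Hence $F$ is $\Delta L$-smooth, and $\mu\le\Delta L$. The last display is co-coercivity of $\nabla F$ and of each $\nabla F_i$.

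For the bound on $g_j$, apply Cauchy–Schwarz and the inequality $(f_i'(y)-f_i'(y'))^2\le\ell_i(f_i'(y)-f_i'(y'))(y-y')$. ∎

**Lemma 2.** *The residual test is safe and consistent. It satisfies $V(x_s)\le\rho_s\le16\kappa\Delta V(x_s)$, and*
$$m_j^2\le64\,\kappa\Delta L_jV(x_s)\qquad\text{for all } j\in\mathcal B_{s+1}. \tag{7}$$

*Proof.* By induction $\mathcal B_s\supseteq\mathcal B^*$, so $x_s$ and $x^*$ are supported in $\mathcal B_s$. Restrict all vectors to this set. Let $r$ be the vector inside the norm defining $\rho_s$, and put $e=x_s-x^*$, $q=\nabla F(x_s)-\nabla F(x^*)$ and $V=V(x_s)$.

Monotonicity of the subdifferential of $\lambda\|\cdot\|_1$, applied at $x_s-r$ and $x^*$, gives $\langle r/\bar\eta-q,\,e-r\rangle\ge0$. By Lemma 1,
$$V+\|r\|^2/\bar\eta\le\|r\|\big(\|e\|/\bar\eta+\|q\|\big)\le2\|r\|\sqrt{\Delta LV}.$$
Dropping either term on the left gives $V\le\rho_s$ and $\|r\|^2\le4V/\mu$. The latter means $\rho_s\le16\kappa\Delta V$.

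The optimality conditions imply $m_j=(\lambda-|g_j(x^*)|)^+$, and Lemma 1 gives $|g_j(x_s)-g_j(x^*)|\le\sqrt{L_j\rho_s}$. By (3), a discarded feature has $m_j>0$, and a surviving feature has $m_j\le2\sqrt{L_j\rho_s}$. This proves safety and (7). Consistency follows from (7). ∎

From now on, fix an epoch, condition on its start, and write $\mathcal B=\mathcal B_{s+1}\supseteq\mathcal B^*$. All random variables below are then bounded. For $t<0$, set $\delta^t=0$ and $x^t=x^0$.

Let $w^t$ be the restriction of $v^t-D_{i_t}\nabla F(x^*)$ to $\mathcal B$. Call iteration $t$ a *hit* of feature $j$ if $j\in\Psi_{i_t}$. Both $w_j^t$ and $\delta_j^t$ vanish at all other iterations.

**Lemma 3.** *We have $\mathbb E_t\langle w^t,\hat x^t-x^*\rangle=V(\hat x^t)$ and $\mathbb E_t\|w^t\|^2\le2L(V(\hat x^t)+V(x_s))$. For $j\in\mathcal B$,*
$$(x^{t+1}_j-x_j^*)^2\le(x^t_j-x_j^*)^2-2\eta w_j^t(\hat x_j^t-x_j^*)+2\eta^2(w_j^t)^2-\tfrac12(\delta_j^t)^2+2|\delta_j^t|\sum_{u=t-\tau}^{t-1}|\delta_j^u|. \tag{8}$$

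*Proof.* The first claim holds because $\mathbb E_tD_{i_t}=I$ and $\hat x^t-x^*$ is supported in $\mathcal B$.

For the second, put $Y_i=\nabla_jF_i(x_s)-\nabla_jF_i(x^*)$. The mean of $Y_i$ over the samples containing $j$ is $\bar Y=d_j(\nabla_jF(x_s)-\nabla_jF(x^*))$. At a hit,
$$w_j^t=\nabla_jF_i(\hat x^t)-\nabla_jF_i(x^*)-(Y_i-\bar Y).$$
Centering does not increase a second moment, so Lemma 1 gives the claim.

For (8), it suffices to consider a hit. Drop the indices and put $\hat e=\hat x-x^*$. The proximal map in (2) sends $x_j^*-\eta d_j\nabla_jF(x^*)$ to $x_j^*$. Firm nonexpansiveness therefore gives
$$(\hat e+\delta)^2\le(\hat e-\eta w)^2-(\delta+\eta w)^2\le\hat e^2-2\eta w\hat e+2\eta^2w^2-\tfrac12\delta^2.$$
Now use Assumption 3 and the identity
$$(x+\delta-x^*)^2-(x-x^*)^2=(\hat e+\delta)^2-\hat e^2+2\delta(x-\hat x).\qquad∎$$

Put $W=512\,\omega\tau$. Divide time into *windows* $I_k=\{kW,\dots,(k+1)W-1\}$, and divide each window into *rounds* $J$ of length $\tau$. We will use $\tau^2\Delta_j\le W$ and $\theta_j:=\Delta_jW\le512\,\omega^2$. A feature is frequent exactly when $\theta_j\ge8$.

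Until the last step of Section A.2, assume that $W$ divides $K$. Unqualified sums run over $0\le t<K$ and $0\le k<K/W$.

**Lemma 4.** *Let $Z_t\ge0$ be determined by the history and $i_t$, and let it vanish unless $t$ is a hit of $j$. Then $(\mathbb E_tZ_t)^2\le\Delta_j\mathbb E_tZ_t^2$. For every fixed interval $I$ and every window $I_k$,*
$$\mathbb E\Big(\sum_{t\in I}Z_t\Big)^2\le2(1+\Delta_j|I|)\sum_{t\in I}\mathbb EZ_t^2, \tag{9}$$
$$\mathbb E\max_{J\subset I_k}\Big(\sum_{t\in J}Z_t\Big)^2\le2\tau^2\,\mathbb E\max_{t\in I_k}(\mathbb E_tZ_t)^2+2\sum_{t\in I_k}\mathbb EZ_t^2. \tag{10}$$

*Proof.* The first claim is Cauchy–Schwarz. Write $Z_t=\mathbb E_tZ_t+(Z_t-\mathbb E_tZ_t)$. The second terms are orthogonal and have second moments at most $\mathbb EZ_t^2$. Together with the first claim, this gives (9). For (10), bound the maximum of the squared martingale parts by their sum over the rounds. ∎

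The next two lemmas are the core of the analysis. They bound the distance that a frequent feature travels during a window.

Changing the sign of a feature is a symmetry of the problem and of the updates. We may therefore assume $\nabla_jF(x^*)=-(\lambda-m_j)$ for all $j$, which implies $x^*\ge0$. Define
$$\alpha_j=\eta d_j(2\lambda-m_j),\qquad \pi_j(y)=\min(y^-,\alpha_j).$$
The function $\pi_j$ is nonincreasing and $1$-Lipschitz, and $\pi_j(y)\le y^-\le|y-x_j^*|$.

Fix $j\in\mathcal B\cap\mathcal H$. Drop the index $j$ and write time as a subscript; in Lemmas 5 and 6, $x_t$ thus means the scalar $x_j^t$. Let $\xi_t$ be the indicator of a hit, and put $z_t=\hat x_t-\eta w_t$. At a hit, soft thresholding gives
$$\hat x_t+\delta_t=(z_t-\eta dm)^+-(z_t+\alpha)^-=z_t-\min(z_t^+,\eta dm)+\pi(z_t). \tag{11}$$
Consequently,
$$|\delta_t-r_t|\le b_t,\qquad\text{where}\quad r_t=\xi_t\pi(z_t),\quad b_t=\eta|w_t|+\eta dm\,\xi_t. \tag{12}$$
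The term $r_t\ge0$ is an upward push at the kink. Everything else is bounded by $b_t$, which involves $\lambda$ only through the margin.

Let $B_t=\sum_{u=t-\tau}^tb_u$, with $b_u=0$ for $u<0$. For each window, define
$$\nu_k=\sum_{t\in I_k}\xi_t,\qquad\sigma_k=\sum_{t\in I_k}b_t,\qquad\beta_k=\max_{t\in I_k}B_t,\qquad T_k=\sum_{t\in I_k}|\delta_t|,$$
$$\Pi_k=\max_{t\in I_k}\pi(\hat x_t),\qquad h_k=\max_{J\subset I_k}\sum_{t\in J}\xi_t\pi(\hat x_t).$$
The depth below zero at the start of the window, and two truncations of it, are
$$N_k=(x_{kW})^-,\qquad P_k=\min(N_k,\alpha),\qquad M_k=\min(N_k,\alpha\theta/2).$$
Note that $P_k\le M_k$, $P_{-1}=P_0$ and $\beta_{-1}=T_{-1}=0$.

**Lemma 5.** *On every sample path, for $k\ge0$,*
$$N_{k+1}\le(N_k-\alpha\nu_k)^++\beta_k+\sigma_k, \tag{13}$$
$$P_{k+1}\le\beta_k+\tfrac2\theta(M_k+\sigma_k)+M_k\mathbf 1\{\nu_k<\theta/2\}, \tag{14}$$
$$\Pi_k\le P_{k-1}+\beta_{k-1}+2\beta_k, \tag{15}$$
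$$T_k\le\min(N_k,\alpha\nu_k)+2h_k+\beta_k+3\sigma_k. \tag{16}$$

*Proof.* The read $\hat x_t$ equals $x_t$ minus some of the last $\tau$ increments, and also equals $x_{t-\tau}$ plus the remaining ones. Since $\delta_u\ge-b_u$,
$$x_{t-\tau}-(B_t-b_t)\le\hat x_t\le x_t+B_t. \tag{17}$$

Call a hit *saturated* if $z_t<-\alpha$. At a saturated hit, $\delta_t\ge\alpha-b_t$. At an unsaturated hit, (11) gives $\hat x_t+\delta_t\ge0$, so (17) yields
$$x_{t+1}\ge-B_t. \tag{18}$$
At every iteration,
$$\pi(x_{t+1})\le\max(\pi(x_t),B_t). \tag{19}$$
By (18), only saturated hits need checking. At such a hit, either $b_t\le\alpha$ and $x_{t+1}\ge x_t$, or $\pi(x_{t+1})\le\alpha<b_t$.

*Proof of (13).* If all hits in $I_k$ are saturated, then
$$x_{(k+1)W}\ge-N_k+\alpha\nu_k-\sigma_k. \tag{20}$$
Otherwise, by (18), the coordinate is at least $-\beta_k$ after some hit, and it subsequently falls by at most $\sigma_k$.

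*Proof of (14).* If $I_k$ contains an unsaturated hit, (18) and (19) give $P_{k+1}\le\beta_k$. If $\nu_k<\theta/2$, then (19) gives $P_{k+1}\le M_k+\beta_k$. In the remaining case, (20) shows that either $P_{k+1}=0$ or $\alpha\theta/2\le N_k+\sigma_k$. The latter implies $\alpha\theta/2\le M_k+\sigma_k$, and we conclude from $P_{k+1}\le\alpha$.

*Proof of (15).* By (17), $\pi(\hat x_t)\le\pi(x_{t-\tau})+B_t$. Iterate (19) from time $(k-1)W$ to time $t-\tau$.

*Proof of (16).* By (12), $T_k\le\sigma_k+\sum_{t\in I_k}r_t$. Suppose the last sum is nonzero, and let $t'$ be the last time in $I_k$ with $r_{t'}>0$. Then $z_{t'}<0$, so $\hat x_{t'}<b_{t'}$, and (17) gives $x_{t'-\tau}\le\beta_k$.

Consider the sum of $r_t$ over $kW\le t<t'-\tau$. It is at most $\alpha\nu_k$. If this range is nonempty, the sum is also at most
$$x_{t'-\tau}-x_{kW}+\sigma_k\le\beta_k+N_k+\sigma_k.$$
The remaining times with $r_t>0$ lie in at most two rounds of $I_k$. Since $r_t\le\xi_t\pi(\hat x_t)+b_t$, they contribute at most $2h_k+\sigma_k$. ∎

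Let $\mathbf T_k=\sum_{t\in I_k}|\delta^t|\in\mathbb R^p$ collect the distances travelled by all features.

**Lemma 6.** *For $j\in\mathcal B\cap\mathcal H$, put $O_k=[Q(\mathbf T_{k-1}+\mathbf T_k)]_j$. Then*
$$\sum_k\mathbb E(T_k^2+\theta\Pi_k^2)\lesssim N_0^2+\theta P_0^2+\theta\eta^2\sum_t\mathbb Ew_t^2+\eta^2WKm^2+\theta\eta^2\tau^2\sum_k\mathbb EO_k^2.$$

*Proof.* Put $\mathcal E=\sum_k\mathbb E(\sigma_k^2+\theta\beta_k^2)$. The count $\nu_k$ is binomial with mean $\theta\ge8$ and is independent of $N_k$. By Chebyshev's inequality,
$$\Pr(\nu_k<\theta/2)\le4/\theta\le1/2. \tag{21}$$

*Step 1: the depth.* Inequality (13) is a queueing recursion of the type in Lindley [1952], and we use a drift argument. Let $\psi(y)=\int_0^y\min(u,\alpha\theta/2)\,du$ for $y\ge0$, and let $N'=(N_k-\alpha\nu_k)^+$. The derivative $\psi'$ is $1$-Lipschitz, and $\psi'(N')\le M_k$.

If $\nu_k\ge\theta/2$, the interval $[N',N_k]$ has length at least $M_k$, so $\psi(N_k)-\psi(N')\ge M_k^2/2$. Thus (13) and Young's inequality give
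$$\psi(N_{k+1})\le\psi(N_k)-\tfrac12M_k^2\mathbf 1\{\nu_k\ge\theta/2\}+\tfrac18M_k^2+\tfrac52(\beta_k+\sigma_k)^2.$$
Take expectations, use (21), and sum over $k$. Since $\psi(N_0)\le N_0^2/2$,
$$\sum_k\mathbb EM_k^2\lesssim N_0^2+\mathcal E. \tag{22}$$

*Step 2: the pushes.* By (14) and (21), $\theta\,\mathbb EP_{k+1}^2\lesssim\mathbb E(\theta\beta_k^2+M_k^2+\sigma_k^2)$. With (15) and (22), this yields
$$\theta\sum_k\mathbb E\Pi_k^2\lesssim N_0^2+\theta P_0^2+\mathcal E.$$
Applying (10) to $Z_t=\xi_t\pi(\hat x_t)$ gives
$$\mathbb Eh_k^2\le(2\tau^2\Delta_j^2+2\theta)\,\mathbb E\Pi_k^2\le4\theta\,\mathbb E\Pi_k^2.$$
Also, $\min(N_k,\alpha\nu_k)\le M_k\max(1,2\nu_k/\theta)$, and the right side has second moment at most $6\,\mathbb EM_k^2$. Hence (16) gives
$$\sum_k\mathbb E(T_k^2+\theta\Pi_k^2)\lesssim N_0^2+\theta P_0^2+\mathcal E. \tag{23}$$

*Step 3: bounding $\mathcal E$.* By (9), $\sum_k\mathbb E\sigma_k^2\lesssim\theta\sum_t\mathbb Eb_t^2$.

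To bound $\beta_k$, let $\bar b_t=\mathbb E_tb_t$. Two reads in $I_k$ differ only through increments made in $I_{k-1}\cup I_k$, so $|\hat x^t-\hat x^u|\le\mathbf T_{k-1}+\mathbf T_k$ for $t,u\in I_k$. For a given sample $i$, the quantity $w_t$ depends on the read only through $\nabla_jF_i(\hat x^t)$. By (6), it follows that $|\bar b_t-\bar b_u|\le\eta O_k$. Therefore
$$\max_{t\in I_k}\bar b_t^2\le\frac2W\sum_{t\in I_k}\bar b_t^2+2\eta^2O_k^2\le\frac{2\Delta_j}W\sum_{t\in I_k}\mathbb E_tb_t^2+2\eta^2O_k^2.$$
For $t\in I_k$, the sum $B_t$ involves at most two rounds of $I_{k-1}\cup I_k$. Inequality (10) and $\tau^2\Delta_j\le W$ now give
$$\sum_k\mathbb E\beta_k^2\lesssim\sum_t\mathbb Eb_t^2+\eta^2\tau^2\sum_k\mathbb EO_k^2.$$
Finally, $\theta\,\mathbb Eb_t^2\le2\theta\eta^2\,\mathbb Ew_t^2+2\eta^2Wm^2$. Substituting these bounds into (23) proves the lemma. ∎

### A.2 Proof of Theorem 1

Define
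$$U(x)=\sum_{j\in\mathcal H}\theta_j\pi_j(x_j)^2,\qquad\Phi=V+\mu U.$$
Then $V\le\Phi\le(1+512\,\omega^2)V$. Restore the feature index and put
$$\mathcal T=\sum_{j\in\mathcal B\cap\mathcal H}\sum_k\mathbb E(T_{k,j}^2+\theta_j\Pi_{k,j}^2),\qquad\mathcal R=\sum_{j\in\mathcal B\setminus\mathcal H}\sum_t\mathbb E(\delta_j^t)^2,\qquad\mathcal M=\sum_{j\in\mathcal B\cap\mathcal H}m_j^2,$$
$$\Gamma=\|x^0-x^*\|^2+U(x^0)+\eta^2\omega^2\sum_t\mathbb E\|w^t\|^2+\eta^2\omega\tau K\mathcal M.$$

*Distance travelled.* For a rare feature, (9) gives $\sum_k\mathbb ET_{k,j}^2\le18\sum_t\mathbb E(\delta_j^t)^2$. Hence $\sum_k\mathbb E\|\mathbf T_k\|^2\le\mathcal T+18\mathcal R$. Sum Lemma 6 over $j$, using $\theta_j\lesssim\omega^2$ and $\tau\|Q\|\le\omega L$:
$$\mathcal T\lesssim\Gamma+(\eta L\omega^2)^2(\mathcal T+\mathcal R).$$
If the constant $C$ in (4) is large enough, there is thus an absolute constant $C_1$ with
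$$\mathcal T\le C_1\Gamma+\mathcal R/40. \tag{24}$$

*The delay term in (8).* For a frequent feature,
$$\sum_t|\delta_j^t|\sum_{u=t-\tau}^{t-1}|\delta_j^u|\le\sum_kT_{k,j}(T_{k-1,j}+T_{k,j})\le2\sum_kT_{k,j}^2.$$
For a rare feature, $\tau\Delta_j<1/64$. The inner sum is known before $i_t$ is drawn, so Lemma 4 and Cauchy–Schwarz give
$$\sum_t\mathbb E\Big[|\delta_j^t|\sum_{u=t-\tau}^{t-1}|\delta_j^u|\Big]\le\sqrt{2\tau\Delta_j(1+\tau\Delta_j)}\,\sum_t\mathbb E(\delta_j^t)^2\le\frac3{16}\sum_t\mathbb E(\delta_j^t)^2.$$
Summing (8) over $j$ and $t$ and taking expectations, we obtain
$$2\eta\sum_t\mathbb EV(\hat x^t)\le2\Gamma+4\mathcal T-\mathcal R/8.$$
Add $\mathcal T$ to both sides and apply (24). The terms in $\mathcal R$ cancel, leaving
$$2\eta\sum_t\mathbb EV(\hat x^t)+\mathcal T\lesssim\Gamma. \tag{25}$$

*Contraction.* Let $\bar V$ and $\bar U$ be the averages over $t$ of $\mathbb EV(\hat x^t)$ and $\mathbb EU(\hat x^t)$. Discarded coordinates are zero, so $\bar U\le W\mathcal T/K$. For $C\ge512$ we have $\eta\mu W\le512\,\eta L\omega^2\le1$, and therefore $\mu\bar U\le\mathcal T/(\eta K)$.

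Zeroing discarded coordinates increases neither $U$ nor the distance to $x^*$. Thus $\|x^0-x^*\|^2+U(x^0)\le\Phi(x_s)/\mu$. Divide (25) by $\eta K$ and use the variance bound of Lemma 3. For an absolute constant $C_2$,
$$2\bar V+\mu\bar U\le C_2\Big[\frac{\Phi(x_s)}{\eta\mu K}+\eta L\omega^2\big(\bar V+V(x_s)\big)+\eta\omega\tau\mathcal M\Big].$$
For $C\ge16C_2$, this implies
$$\frac1K\sum_t\mathbb E\Phi(\hat x^t)\le\frac18\Phi(x_s)+C_2\eta\omega\tau\mathcal M. \tag{26}$$

*General $K$.* By (4), $K\ge1/(\eta\mu)\ge W$. For the purpose of the analysis, continue the epoch without delays up to the next multiple $K'\le2K$ of $W$. Since $\Phi\ge0$, the average over the first $K$ reads is at most twice the average over all $K'$ reads. Applying (26) to $K'$ proves (5). ∎

### A.3 Proof of Theorem 2

We show that the last term of (5) is at most $V(x_s)/4$. In case (a), inequality (7) bounds it by
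$$64\,C\eta\,\omega\tau\,\kappa\Delta L_{\mathcal H}V(x_s)\le64\,C\eta\,\omega^2\kappa L_{\mathcal H}V(x_s)\le V(x_s)/4.$$
In case (b), the term is zero if $V(x_s)\le\varepsilon_0$. Otherwise it is at most $\varepsilon_0/4\le V(x_s)/4$.

Hence $\mathbb E\Phi(x_{s+1})\le\frac12\mathbb E\Phi(x_s)$, and $V\le\Phi\le C\omega^2V$ gives the rate. The test is consistent in both cases, so
$$\Pr(\mathcal B_{s+1}\ne\mathcal B^*)\le\mathbb EV(x_s)/\varepsilon_0\to0.$$
The sets $\mathcal B_s$ decrease and contain $\mathcal B^*$, so almost surely they eventually equal it. ∎

### A.4 Proof of Theorem 3

*The instance.* Put $N=\lfloor\tau\Delta/2\rfloor\ge100$ and $\zeta=N^{-2}$. Take $n=1/\Delta$ and $p=2n$, and let $a_i$ be the indicator vector of $\{2i-1,2i\}$. Set
$$f_i(z)=\frac{2\zeta}\eta(z-y)^2,\qquad\gamma=\frac{\zeta\Delta}\eta,\qquad\lambda=\frac{3\Delta}\eta,$$
where the scalar $y$ is chosen so that $\nabla F(\mathbf 1)=-\lambda\mathbf 1$. Then $x^*=\mathbf 1$, so a safe test discards nothing. Assumption 1 holds with $\mu=\gamma$. Assumption 2 holds because $N\ge0.495\,\tau\Delta$ implies $9\zeta/\eta\le L$.

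Start from $x_0=(101,1,1,\dots,1)$, at distance $100$ from $x^*$. Only the first two coordinates ever move, and they move only when sample 1 is drawn. We call such a draw a hit.

Each feature belongs to a single sample, so the snapshot terms in $v^t$ cancel. Write $(X,Y)$ for the first two coordinates of a read, with $X$ the larger, and put $Z=X-Y$. Here $m=0$ and $\alpha=6$, so by (11) a hit produces the increment
$$\big(-\min(X,G_X),\ -\min(Y,G_Y)\big),\qquad G_Y=\zeta(4Z+9Y-9),\quad G_X=G_Y+\zeta Z.$$
This formula requires $X-G_X\ge-6$ and $Y-G_Y\ge-6$, which hold at every read below.

*The schedule.* In a *batch of $k$ hits*, consecutive iterations all read the same model until sample 1 has been drawn $k$ times, and then all pending increments are written. We use only $k\le N$. A batch is closed early if it has lasted $\tau$ iterations, so Assumption 3 always holds.

By the Chernoff bound, $\tau$ consecutive iterations contain fewer than $N$ hits with probability at most $e^{-\tau\Delta/8}$. If $\Delta=1$, this probability is zero. A union bound shows that, with the probability stated in the theorem, no batch is closed early for this reason. We work on that event.

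We give a cycle of batches that returns to the set
$$\mathcal A=\{100\le Z\le110,\ 1\le Y\le110\},$$
which contains the starting point.

1. *Descent.* While $Y\ge2G_Y$, use batches of one hit. This condition holds on $\mathcal A$, where $G_Y\le G_X<1/6$. Each hit lowers $Z$ by $\zeta Z$ and lowers $Y$ by $G_Y\ge3\zeta Z$, keeping $Y\ge0$. By induction, $Z-Y/3$ does not decrease, so $63\le Z\le110$. Each hit thus lowers $Y$ by at least $189\zeta$, and the stage ends. Since $G_Y$ decreases, it ends with
$$G_Y\le Y<2G_Y<1,\qquad243\zeta\le G_Y\le440\zeta,\qquad G_X\le550\zeta.$$

2. *Overshoot.* Use one batch of $N$ hits. The new point is $(X-NG_X,\,Y-NG_Y)=(X',-\varrho)$, where
$$57\le X'\le110,\qquad238/N\le\varrho\le440/N\le4.4.$$

3. *Rebound.* At $(X',-\varrho)$ we have $0<G_Y\le G_X\le550\zeta$, so each hit adds $(-G_X,\varrho)$. After $k\le N$ hits, the first entry lies in $[51,110]$ and the second equals $(k-1)\varrho$. The second entry minus the first is initially negative and grows by less than $5$ per hit. At $k=N$ it is at least $0.99\cdot238-110>100$. Close the batch at the first $k$ for which this difference reaches $100$. With the two coordinates exchanged, the point is again in $\mathcal A$.

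Every read is a point at which a batch of this cycle begins. A new epoch therefore starts at such a point, and the schedule resumes the cycle there. Every read has a coordinate of at least $57$, so $\|x_s-x^*\|\ge56$ for all $s\le S$. ∎

### A.5 Proof of Theorem 4

*(a)* Let $\eta\le1$. The constants $c_1,c_2$ below may depend on the instance and on $\varepsilon_0$. At a hit of block $j$,
$$\delta_j^t=-\eta w_j^t-\eta d_j(q_j-q_j^*),$$
where $q_j$ is a subgradient of $\lambda\|\cdot\|$ at $\hat x_j^t+\delta_j^t$ and $q_j^*=-\nabla_jF(x^*)$.

We always have $\|q_j-q_j^*\|\le2\lambda$. For $j\in\mathcal B^*$, strict complementarity gives $x_j^*\ne0$, and so
$$\|q_j-q_j^*\|\le\frac{2\lambda}{\|x_j^*\|}\|\hat x_j^t+\delta_j^t-x_j^*\|\le\frac{2\lambda}{\|x_j^*\|}\big(\|\hat x_j^t-x_j^*\|+\eta\|w_j^t\|\big).$$
Consistency gives $\mathbf 1\{\mathcal B\ne\mathcal B^*\}\le V(x_s)/\varepsilon_0$. The two moment formulas of Lemma 3 hold for blocks with the same proof. Therefore
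$$\mathbb E_t\|\delta^t\|^2\le c_1\eta^2\big(V(\hat x^t)+V(x_s)\big).$$

Firm nonexpansiveness, applied blockwise as in Lemma 3, gives
$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\eta\langle w^t,\hat x^t-x^*\rangle+2\eta^2\|w^t\|^2+2\|\delta^t\|\sum_{u=t-\tau}^{t-1}\|\delta^u\|.$$
The last terms sum over $t$ to at most $2\tau\sum_t\|\delta^t\|^2$. With $\bar V=\mathbb EV(x_{s+1})$, we obtain
$$2\bar V\le\frac{V(x_s)}{\eta\mu K}+c_2\eta\tau\big(\bar V+V(x_s)\big).$$
Taking $\eta_0=\min\{1,1/(4c_2\tau)\}$ gives $\bar V\le V(x_s)/2$.

*(b)* Take one sample and one block $x=(X,Y)$, with $F(x)=\frac12(X-\lambda)^2+\frac12\|x\|^2$. Then $x^*=0$ and $\|\nabla F(0)\|=\lambda$, so the block is never discarded. Start from $(0,1)$.

The proximal step multiplies $z=x-\eta\nabla F(x)$ by $\vartheta(x)=(1-\eta\lambda/\|z\|)^+$, taken to be $0$ when $z=0$. This factor tends to zero as $x\to0$. A batch of $k$ iterations multiplies $Y$ by $1-k+k(1-\eta)\vartheta(x)$. Use $k=3$, unless this multiplier is zero. In that case use $k=2$, for which it equals $1/3$. The delay is at most $2$, and $Y$ never vanishes.

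Near the origin, the batch map is continuous, fixes $0$, and multiplies $Y$ by a number close to $-2$. There is therefore a neighbourhood of $0$ from which an epoch of length $K$ cannot decrease $|Y|$. If $x_s$ converged to $0$, its second coordinate would eventually be nonzero and nondecreasing in absolute value, which is a contradiction. ∎
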